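\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]\emph{#1.}}{\hfill$\Box$\end{trivlist}}
\def\ii{{\rm i}}
\def\bfa{{\bf a}}
\def\bfj{{\bf j}}
\def\bfk{{\bf k}}
\def\bfm{{\bf m}}
\def\bfx{{\bf x}}
\def\bfy{{\bf y}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cS{{\cal S}}

\begin{document}
\title{One Smooth Inner Function can Suffice after Denoising:\\
Sharp Interior Approximation Orders for LKB-splines\\ with $C^r$ Inner Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LKB-splines of Lai and Shen are obtained by composing B-splines of mesh size $1/n$ with Kolmogorov's inner sums and denoising the result with a thin-plate penalty. We determine what this construction can achieve with fixed increasing inner functions of class $C^r$, $r\ge1$, for which the superposition theorem is false. We use the continuous form of the denoiser with a fixed penalty parameter and measure the $L^2$ error on an interior cube. For the upper bounds, the data weight is tapered off near the boundary.

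In dimension $d\ge2$ there is a threshold at $r=1+4/d$. Above it, LKB-splines are never dense, however many inner sums are used. Below it, put $\beta=4-d(r-1)$. For each $\epsilon>0$, one inner sum made from one $C^r$ function approximates every $C^\infty$ function at the rate $O(n^{-\beta+\epsilon})$ for dyadic $n$. On the Sobolev ball of smoothness $\sigma$, the supremum of the approximation orders over all finite $C^r$ systems of Kolmogorov's original form, with pairwise independent gradients at some point, is exactly
$$
\min\Big\{\frac{\sigma}{d},\ \frac{\sigma\beta}{4+d(d-1)/2},\ \beta\Big\}.
$$
For $C^1$ inner functions and $\sigma\le4d$, this equals the order of the Kolmogorov widths if and only if $d\le8$.
\end{abstract}

\section{Introduction}
Networks made of sums and compositions of univariate functions are a popular tool for approximating functions of many variables. Their cost is limited by the curse of dimensionality: no linear space of dimension $n$ approximates the unit ball of the Sobolev space $H^\sigma$ in $d$ variables with $L^2$ error of smaller order than $n^{-\sigma/d}$ (cf.\ \cite{P85}). Many attempts to do well within this limit, or to avoid it on special classes, start from the Kolmogorov superposition theorem (KST) \cite{K57}. We recall it in the form of Lorentz \cite{L66} and Kahane \cite{Ka75}. Throughout, $d\ge2$ and $Q=[0,1]^d$. Let $\Phi$ be the complete metric space of continuous nondecreasing maps of $[0,1]$ onto itself, with the uniform distance.

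\begin{theorem}[Kolmogorov, Lorentz, Kahane]\label{KST}
Let $\lambda_1,\dots,\lambda_d>0$ be rationally independent with sum $1$. For all $(\phi_0,\dots,\phi_{2d})$ in a residual subset of $\Phi^{2d+1}$, every $f\in C(Q)$ can be written as
$$
f(\bfx)=\sum_{q=0}^{2d}g\Big(\sum_{i=1}^d\lambda_i\phi_q(x_i)\Big)
$$
with a continuous outer function $g$.
\end{theorem}

Lai and Shen \cite{LS21} call $f$ Kolmogorov-Lipschitz (KL) if $g$ is Lipschitz. Putting B-splines of mesh size $1/n$ in place of $g$, they obtain about $dn$ functions, the KB-splines, which approximate KL functions at the rate $O(1/n)$. The rate improves to $O(1/n^2)$ when $g\in C^2$ \cite{LS24}. KB-splines are too rough to compute with, so each one is denoised by penalized least squares. The resulting LKB-splines approximate ordinary smooth functions well in experiments. The error estimates for LKB-splines in \cite{LS21,LS24} contain the error of the KB-splines as a summand. They therefore rest on the KST, and they give a rate only when the outer function of the target is known to be regular.

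Without denoising, roughness of the inner functions is unavoidable. Vitushkin and Henkin \cite{VH67} proved that linear superpositions with finitely many fixed $C^1$ inner functions of two variables are nowhere dense in the continuous functions. Fridman \cite{F72} proved nowhere density in $L^2$ for $C^2$ inner maps from three to two variables. Schmidt-Hieber \cite{SH21} obtains a regular outer function with one inner sum, but his inner function is discontinuous. Igelnik and Parikh \cite{IP03} and Song, Cheng, Toscano and Wang \cite{SCTW} use smooth inner functions, but both the functions and their number change with the accuracy.

We show that denoising changes this picture, and we determine by how much. Put
\begin{equation}\label{exponents}
\beta=4-d(r-1),\qquad D=\frac{d(d-1)}2,\qquad
\gamma=\min\Big\{\frac\sigma d,\ \frac{\sigma\beta}{4+D},\ \beta\Big\}.
\end{equation}
We work with the continuous thin-plate denoiser, a fixed penalty parameter, and the $L^2$ error on an interior cube. The upper bounds need a data weight that vanishes near $\partial Q$, while the lower bounds do not. In this setting we prove the following.
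\begin{itemize}
\item For $1\le r<1+4/d$, one inner sum $\sum_i\lambda_i\phi(x_i)$ with $\phi\in C^r$ can give the rate $n^{-\beta+\epsilon}$, for dyadic $n$, for every $C^\infty$ target (Theorem~\ref{one}). For $r=1$ the rate is $n^{-4+\epsilon}$ in every dimension, even with linear B-splines. No outer function of the target is involved.
\item For $r>1+4/d$, no finite system of strictly increasing $C^r$ inner functions gives dense LKB-splines. For smaller $r\geq 1$, no such system has order better than $\gamma$ on $H^\sigma$, provided the inner sums have pairwise independent gradients at some point (Theorem~\ref{lower}).
\item The order $\gamma$ is attained up to any $\epsilon>0$ (Theorem~\ref{sharp}). Here the inner functions may differ from one variable to another, as in \cite{K57}, and their number depends on $\epsilon$.
\end{itemize}
The middle entry of $\gamma$ is a second curse of dimensionality, of size $\sigma/d^2$, which is caused by the smoothness of the inner functions. For $r=1$ it lies below $\sigma/d$ exactly when $d\ge9$. We know of no earlier lower bound specific to LKB-splines, and of no earlier smoothness threshold for the density of superpositions in a negative Sobolev norm, which is what underlies these results.

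Section~\ref{sec2} defines the splines and relates denoising to the norm of $H^{-4}$. Sections~\ref{sec3}, \ref{sec4} and \ref{sec5} prove the three results in turn. Section~\ref{sec6} draws consequences for the pivotal data locations and the numerical KL test of \cite{LS21}.

\section{KB-splines, LKB-splines and Denoising}\label{sec2}
\subsection{The spline spaces}
For noninteger $r$, $C^r$ is the H\"older space. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Functions may be complex valued in the proofs, and the real statements follow by taking real and imaginary parts.

Fix an open cube $\Omega$ with $\overline\Omega\subset(0,1)^d$, a number $\tau>0$, and a weight $\chi\in C^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline\Omega$. We call $\chi$ \emph{tapered} if it vanishes near $\partial Q$. For $v\in C(Q)$, let $Sv$ be the minimizer over $s\in H^2(Q)$ of
\begin{equation}\label{PLS}
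\int_Q\chi|s-v|^2+\tau\int_Q\sum_{i,j=1}^d|\partial_i\partial_js|^2 .
\end{equation}
This is the continuous form of the denoiser of \cite{LS21}; see Remark~\ref{discrete}.

\begin{definition}
An inner system of class $C^r$ is a finite family
$$
z_q(\bfx)=\sum_{i=1}^d\phi_{q,i}(x_i),\qquad q=1,\dots,m,
$$
where the $\phi_{q,i}:[0,1]\to[0,1]$ are strictly increasing and of class $C^r$. It is nondegenerate if the gradients $\nabla z_q$ are pairwise linearly independent at some point of $\Omega$. For $m=1$ this is no condition.
\end{definition}

Let $B$ be the cardinal B-spline of a fixed order $\mu\ge2$, so that $\mu=2$ is the linear case. Let $\cS_n$ be the space of splines $\sum_{j\in\Z}c_jB(nt-j)$. Following \cite{LS21}, set
$$
KB_{n,j}=\sum_{q=1}^mB(nz_q-j),\qquad LKB_{n,j}=S(KB_{n,j}),\qquad W_n={\rm span}_j\,LKB_{n,j}.
$$
Then $\dim W_n\le dn+\mu$ whatever $m$ is. The quantities of interest are
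$$
E_n(f)=\inf_{s\in W_n}\|f-s\|_{L^2(\Omega)},\qquad
E_n(H^\sigma)=\sup\{E_n(f):\|f\|_{H^\sigma(\Omega)}\le1\}.
$$
These definitions also make sense for merely continuous inner functions.

\subsection{Denoising and oscillation}
Put $\cL=1+\tau\Delta^2$. If $\chi$ is tapered, fix $\zeta\in C_c^\infty(0,1)$ such that $\zeta_d(\bfx)=\prod_i\zeta(x_i)$ equals $1$ on the support of $\chi$. Define
$$
\|w\|_*=\|\zeta_dw\|_{H^{-4}(\R^d)},
$$
and $\|w\|_*=\|\zeta w\|_{H^{-4}(\R)}$ for univariate $w$. By Plancherel's theorem, for each $i$,
\begin{equation}\label{tensor}
\|w_1\otimes\cdots\otimes w_d\|_*\le C\|w_i\|_*\prod_{j\ne i}\|w_j\|_\infty .
\end{equation}

\begin{lemma}\label{denoise}
Let $v\in C(Q)$. Then $\cL Sv=v$ in $\Omega$ in the sense of distributions. If $\chi$ is tapered and $f\in L^2$ has compact support in the interior of $\{\chi=1\}$, then
$$
\|Sv-f\|_{L^2(Q)}\le C\|v-\cL f\|_* .
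$$
\end{lemma}
\begin{proof}
The form ${\cal A}(s,u)=\int\chi su+\tau\sum_{i,j}\int\partial_i\partial_js\,\partial_i\partial_ju$ is coercive on $H^2(Q)$, and ${\cal A}(Sv,u)=\int\chi vu$ for all $u\in H^2(Q)$. This gives the first claim. Given $\varphi\in L^2(Q)$, let $u$ solve ${\cal A}(s,u)=\int s\varphi$ for all $s$. Then $\chi u+\tau\Delta^2u=\varphi$, and interior elliptic regularity gives $\|\chi u\|_{H^4}\le C\|\varphi\|_2$. The second claim follows from
$\int(Sv-f)\varphi=\int\chi vu-\int f\cL u=\langle\zeta_d(v-\cL f),\chi u\rangle$.
\end{proof}

In the upper bounds we always extend a target $f\in H^\sigma(\Omega)$ boundedly to a function in $H^\sigma(\R^d)$ with support as in Lemma~\ref{denoise}.

Both constructions use a small $\delta\in(0,1/10)$ and the integer $h=\lceil6/\delta\rceil$. For $R\ge1$, call $\psi\in C^\infty[0,1]$ \emph{$R$-regular} if
$$
c_0\le\psi'\le1/c_0,\qquad|\psi^{(p)}|\le R^{p-1}\quad(2\le p\le h+1),
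$$
where $c_0>0$ is fixed in each construction.

\begin{lemma}\label{osc}
Let $\psi$ be $R$-regular, $|\omega|\ge R^{1+\delta}$, $|\nu|\le R$, and $w(x)=e^{\ii\omega\psi(x)+\ii\nu x}$. Then
$\|\widehat{\zeta w}\|_{L^2(-R,R)}\le CR^{-5}$ and $\|w\|_*\le CR^{-4}$.
\end{lemma}
\begin{proof}
Integrate by parts $h$ times, using $e^{\ii\omega\psi}=(\ii\omega\psi')^{-1}(e^{\ii\omega\psi})'$. This gives $|\widehat{\zeta w}|\le C(R/|\omega|)^h\le CR^{-6}$ on $[-R,R]$. The other frequencies contribute at most $CR^{-4}\|\zeta w\|_2$ to $\|w\|_*$.
\end{proof}

We also need Schoenberg's exponential splines \cite{S73}. For $0<\xi\le n$, Poisson summation gives
\begin{equation}\label{euler}
e_{\xi,n}(t):=\frac1{\widehat B(\xi/n)}\sum_{j\in\Z}e^{\ii\xi j/n}B(nt-j)
=\sum_{p\in\Z}\Big(\frac{\xi}{\xi+2\pi np}\Big)^{\mu}e^{\ii(\xi+2\pi np)t}.
\end{equation}
Thus $e_{\xi,n}\in\cS_n$, its Lipschitz constant is at most $Cn$, and the $p$-th coefficient on the right is at most $C\langle p\rangle^{-2}$ in modulus.

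\section{Approximation via One Smooth Inner Function}\label{sec3}

\begin{theorem}\label{one}
Let $\chi$ be tapered, $1\le r<1+4/d$ and $\epsilon>0$. Let $\lambda_1,\dots,\lambda_d\in(0,1]$ be rationally independent. There are $\sigma=\sigma(d,\epsilon)$ and a function $\phi\in C^r[0,1]$ with $\phi'>0$ such that the LKB-splines of the single inner sum $z(\bfx)=\sum_i\lambda_i\phi(x_i)$ satisfy
$$
E_n(H^\sigma)\le Cn^{-\beta+\epsilon},\qquad n=2,4,8,\dots.
$$
In particular, for $\epsilon<\beta$ they span a dense subspace of $L^2(\Omega)$.
\end{theorem}

We add small, ever faster oscillations to a smooth function, in the manner of Nash \cite{N54}. An oscillation of frequency $\omega$ in $\phi$ gives $e^{\ii\omega\phi}$ a slowly varying component which we can prescribe, and denoising removes the rest. In this section, constants do not depend on the large number $N_0$ or on the level $l$.

Let $T$ be the least integer with $\Theta:=(1+4\delta)^T\ge6$. Put $\varrho=\delta/(4dhT\Theta)$ and
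$$
N_l=N_0^{(1+4\delta)^l},\qquad b_l=N_l^{1-r-3\delta},\qquad{\cal K}_l=\Z^d\cap[-N_l^\varrho,N_l^\varrho]^d .
$$
Let $n_l$ be the power of two in $[N_l^{1+2\delta},2N_l^{1+2\delta})$. The set $A_l={\cal K}_l\times\{1,\dots,d\}$ has $J_l\le CN_l^{d\varrho}$ elements. For each $l\ge1$ we shall choose numbers $\xi_{l,\bfk}\in[N_l,2N_l]$, $\bfk\in{\cal K}_l$. For $a=(\bfk,i)\in A_l$ and $\bfm\in\Z^{A_l}$, put
$$
\omega_{l,a}=\lambda_i\xi_{l,\bfk},\qquad\omega_l(\bfm)=\sum_{a\in A_l}m_a\omega_{l,a}.
$$
The following lemma rules out unwanted resonances.

\begin{lemma}\label{nonres}
For large $N_0$, the $\xi_{l,\bfk}$ can be chosen so that
$$
{\rm dist}\Big(\sum_{s=j+1}^{l}\omega_s(\bfm_s),\ 2\pi\lambda_in_j\Z\Big)\ge2N_j^{1+\delta}
$$
whenever $0\le j<l\le j+T$, $1\le i\le d$, all $|\bfm_s|_1\le h$, and $\bfm_l\ne0$.
\end{lemma}
\begin{proof}
Given the lower levels, choose the $\xi_{l,\bfk}$ independently and uniformly. There are at most $C(2J_l+1)^{hT}\le CN_l^{\delta/(4\Theta)}$ conditions with top level $l$. By rational independence, $\omega_l(\bfm_l)$ is a linear form in the $\xi_{l,\bfk}$ with at least one coefficient of modulus $\ge c(h,\lambda)>0$. Since $n_j\le N_l$, each condition fails with probability at most $CN_j^{1+\delta}/n_j\le CN_l^{-\delta/\Theta}$. The sum of these probabilities is less than $1$.
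\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
\emph{Step 1: the inner function.} Start with any $\psi_0\in C^\infty[0,1]$ with $\psi_0'>0$, for instance $(1+x)/3$, and set
$$
\psi_l=\psi_{l-1}+\frac{b_l}{N_l}\sum_{a\in A_l}\sin\vartheta_a,\qquad
\vartheta_a(x)=\omega_{l,a}\psi_{l-1}(x)-\pi k_ix\quad\hbox{for }a=(\bfk,i).
$$
If $\psi_{l-1}$ is $N_{l-1}$-regular, then
$$
|(\psi_l-\psi_{l-1})^{(p)}|\le Cb_lJ_lN_l^{p-1}\le N_l^{p-r-2\delta},\qquad0\le p\le h+1 .
$$
By induction, $\psi_l$ is $N_l$-regular for all $l$ when $N_0$ is large. By interpolation, $\|\psi_l-\psi_{l-1}\|_{C^r}\le CN_l^{-2\delta}$. Hence $\phi=\lim\psi_l$ exists in $C^r$ and is as close to $\psi_0$ as we wish.

\emph{Step 2: removing one level.} Let $|\omega|\le N_l^{1+\delta}$. We have
$$
\ii\omega(\psi_l-\psi_{l-1})=\frac{\omega b_l}{2N_l}\sum_a(e^{\ii\vartheta_a}-e^{-\ii\vartheta_a}),
$$
and the moduli of the coefficients sum to at most $N_l^{-\delta}$. Expanding the exponential of this expression to order $h-1$ gives, uniformly in $x$,
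\begin{equation}\label{expand}
e^{\ii\omega\psi_l}=\sum_{|\bfm|_1<h}c_\bfm e^{\ii(\omega+\omega_l(\bfm))\psi_{l-1}+\ii\nu_\bfm x}+O(N_l^{-6}).
\end{equation}
Here $\nu_{\bf 0}=0$, $|\nu_\bfm|\le\pi hN_l^\varrho$, and $|c_{\bf 0}-1|+\sum_{\bfm\ne0}|c_\bfm|\le2N_l^{-\delta}$.

\emph{Step 3: removing the finer levels.} Fix $j\ge1$, $a=(\bfk,i)\in A_j$ and $p\in\Z$. Put $\xi=\xi_{j,\bfk}$ and $\omega=\lambda_i(\xi+2\pi n_jp)$. Starting from $e^{\ii\omega\psi_{j+T}}$, treat the levels $l=j+T,\dots,j+1$ in turn. A term $e^{\ii\omega'\psi_l+\ii\nu x}$ is discarded if $|\omega'|>N_l^{1+\delta}$, and is expanded by (\ref{expand}) otherwise. Throughout, $|\nu|\le N_j$ and the sum of the moduli of the coefficients is bounded. By Lemma~\ref{osc}, the total error is $O(N_j^{-4})$ in $\|\cdot\|_*$, uniformly in $p$.

We are left with terms $e^{\ii\omega'\psi_j+\ii\nu x}$, where $\omega'=\omega+\sum_{l=j+1}^{j+T}\omega_l(\bfm_l)$. If some $\bfm_l\ne0$, Lemma~\ref{nonres}, applied with the largest such $l$, gives $|\omega'|\ge2N_j^{1+\delta}-2N_j\ge N_j^{1+\delta}$. If all $\bfm_l=0$ and $p\ne0$, then $|\omega'|\ge\lambda_in_j\ge N_j^{1+\delta}$. These terms can be discarded too. Nothing remains if $p\ne0$. If $p=0$, what remains is $(1+O(N_j^{-\delta}))e^{\ii\omega_{j,a}\psi_j}$.

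Apply (\ref{expand}) to this last function with $l=j$. The term for which $\bfm$ is minus the $a$-th unit vector is
$$
\Big(-\frac{\omega_{j,a}b_j}{2N_j}+O(b_j^2J_j^2)\Big)e^{\ii\pi k_ix},
$$
and its coefficient has modulus comparable to $b_j$. In every other term, $|\omega_{j,a}+\omega_j(\bfm)|\ge N_{j-1}^{1+\delta}$ by Lemma~\ref{nonres}, and $|\nu_\bfm|\le N_{j-1}$. By Lemma~\ref{osc} these terms contribute $O(N_{j-1}^{-4})$.

\emph{Step 4: the approximation.} Multiply over $i$ using (\ref{tensor}), and sum over $p$ using (\ref{euler}). Replacing $\psi_{j+T}$ by $\phi$ then changes the result by at most $Cn_jN_j^{-\Theta}\le CN_j^{-4}$. Hence there are numbers $\gamma_\bfk$ with
\begin{equation}\label{modes}
\big\|e_{\xi_{j,\bfk},n_j}(z)-\gamma_\bfk e^{\ii\pi\bfk\cdot\bfx}\big\|_*\le CN_{j-1}^{-4},\qquad|\gamma_\bfk|\ge cb_j^d,\qquad\bfk\in{\cal K}_j .
\end{equation}
Let $\sigma=4+d+4/\varrho$ and $\|f\|_{H^\sigma(\Omega)}\le1$. Expand $\cL f=\sum_\bfk F_\bfk e^{\ii\pi\bfk\cdot\bfx}$ with period $2$. Then $\sum|F_\bfk|\le C$ and $\sum_{\bfk\notin{\cal K}_j}|F_\bfk|\le CN_j^{-4}$. The spline
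$$
g=\sum_{\bfk\in{\cal K}_j}F_\bfk\gamma_\bfk^{-1}e_{\xi_{j,\bfk},n_j}
$$
belongs to $\cS_n$ for every dyadic $n\ge n_j$. By Lemma~\ref{denoise} and (\ref{modes}),
$$
\|S(g(z))-f\|_{L^2(\Omega)}\le Cb_j^{-d}N_{j-1}^{-4}\le CN_j^{-\beta+(3d+16)\delta}.
$$
For $n_j\le n<n_{j+1}$ we have $n\le2N_j^{1+7\delta}$. Taking $\delta$ small in terms of $d$ and $\epsilon$ finishes the proof.
\end{proof}

\section{Lower Bounds for Smooth Inner Functions}\label{sec4}
In this section $\chi$ need not be tapered. In particular $\chi\equiv1$ is allowed.

\begin{theorem}\label{lower}
Let $z_1,\dots,z_m$ be any inner system of class $C^r$, $r\ge1$.
\begin{itemize}
\item[(i)] If $r>1+4/d$, the functions $S(\sum_qg_q(z_q))$ with $g_q\in C(\R)$ are not dense in $L^2(\Omega)$. In particular, $\inf_nE_n(f)>0$ for some polynomial $f$.
\item[(ii)] If $r\le1+4/d$ and the system is nondegenerate, then for all $\sigma>0$ and $\epsilon>0$ there is $c>0$ with
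$$
E_n(H^\sigma)\ge cn^{-\gamma-\epsilon}\qquad\hbox{for all }n\ge1 .
$$
For $r=1$ this holds with $\epsilon=0$.
\end{itemize}
\end{theorem}

The proof has two parts. We first bound the outer functions of any good approximation in a negative norm. We then find many targets which are almost orthogonal to all superpositions obeying that bound.

\subsection{Integration over level sets}
Each set $\{\phi_{q,i}'>0\}$ is open and dense. In case (ii) we can therefore find an open cube $\Pi\subset\Omega$ on whose closure all $\phi_{q,i}'(x_i)$ are positive and the gradients are pairwise independent.

The same can be arranged in case (i). For each pair $q\ne q'$, either we can shrink $\Pi$ so that the two gradients are independent, or they are parallel throughout $\Pi$. In the second case the ratios $\phi_{q',i}'(x_i)/\phi_{q,i}'(x_i)$ agree for all $i$, and so are constant because $d\ge2$. Then $z_{q'}$ is an affine function of $z_q$ on $\Pi$, and we merge the two terms. Only the values of superpositions on $\Pi$ will be used.

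Shrink $\Pi$ so that each $z_q(\Pi)$ has length less than $1$. Extend each $\phi_{q,i}$ from the corresponding side of $\Pi$ to a $C^r$ diffeomorphism of $\R$ that is affine outside a bounded interval. Write $\Phi_q(\bfx)=(\phi_{q,i}(x_i))_i$ and $\Sigma\bfy=y_1+\dots+y_d$, so that $z_q=\Sigma\circ\Phi_q$ on $\Pi$.

Let $\bfx^0$ be the center of $\Pi$, let $\nu_q=\nabla z_q(\bfx^0)/|\nabla z_q(\bfx^0)|$, and put
$$
I_q(\rho)=\{y\in\R:|y-z_q(\bfx^0)|<\rho|\nabla z_q(\bfx^0)|\}.
$$
Choose $0<\vartheta_0<\vartheta_1<1$ with $|\nu_q\cdot\nu_{q'}|<\vartheta_0$ for $q\ne q'$. For small $\ell>0$, put $\rho_0=\vartheta_0\ell$ and $\rho_1=\vartheta_1\ell$. By differentiability, the segment $\{\bfx^0+s\nu_q:|s|\le\ell\}$ has an open neighborhood $T_q$ with $\overline{T_q}\subset\Pi$ and
\begin{equation}\label{tubes}
z_q(T_q)\supset\overline{I_q(\rho_1)},\qquad z_{q'}(\overline{T_q})\subset I_{q'}(\rho_0)\quad(q'\ne q).
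\end{equation}
Choose $\theta_q\in C_c^\infty(\Phi_q(T_q))$ such that the image of $\theta_q\,d\bfy$ under $\Sigma$ has density $1$ on $I_q(\rho_1)$. To do so, take a nonnegative function for which this density is positive on $\overline{I_q(\rho_1)}$, and multiply it by a suitable smooth function of $\Sigma\bfy$.

For $u\in L^2$ supported in $\Pi$, and for $w\in L^2(\R)$, define $Z_qu$ and $R_qw$ by
$$
\int_\R g\,Z_qu=\int g(z_q)\,u\quad\hbox{for all }g\in C(\R),\qquad
R_qw=\big((\theta_q\cdot w\circ\Sigma)\circ\Phi_q\big)\prod_i\phi_{q,i}' .
$$
Then $R_qw$ is supported in $T_q$, and $Z_qR_qw=w$ if $w$ is supported in $I_q(\rho_1)$.

Put $a=0$ if $r=1$. Otherwise fix $a\in(0,r-1)$ with $da\le4$. Set $t=da$. For $\bfa\in[0,\infty)^d$, let $H^\bfa$ be the Sobolev space on $\R^d$ with Fourier weight $\prod_i\langle\omega_i\rangle^{a_i}$, and let $|\bfa|=\sum a_i$. The next lemma says that the smoothness of the $d$ inner functions adds up. This is where the factor $d$ in $\beta$ comes from.

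\begin{lemma}\label{bounded}
If $\bfa=0$ or $\bfa\in[0,r-1)^d$, then
$$
\|R_qw\|_{H^\bfa}\le C\|w\|_{H^{|\bfa|}},\qquad\|Z_qu\|_{H^{|\bfa|}}\le C\|u\|_{H^\bfa}.
$$
For $q'\ne q$, the operator $Z_{q'}R_q$ is compact on $H^t(\R)$.
\end{lemma}
\begin{proof}
Let $s=0$ or $0<s<r-1$, and let $\phi$ be $\phi_{q,i}$ or its inverse. Composition with $\phi$ is bounded on $H^s(\R)$, by interpolation between integer orders. Multiplication by $\phi'\in C^{r-1}$ is also bounded on $H^s(\R)$ (cf.\ \cite{T92}). Since $H^\bfa$ is the Hilbert tensor product of the $H^{a_i}(\R)$, the map $\tilde u\mapsto(\tilde u\circ\Phi_q)\prod_i\phi_{q,i}'$ is an isomorphism of $H^\bfa$. It therefore suffices to prove the two bounds when $\Phi_q$ is the identity.

The first bound then holds because $\theta_q\cdot w\circ\Sigma\in H^{|\bfa|}(\R^d)\subset H^\bfa$. For the second, the supports are so small that $2\pi$-periodization changes the norms only by bounded factors. The $\xi$-th Fourier coefficient of $Z_qu$ is a fixed multiple of the coefficient of $u$ at $(\xi,\dots,\xi)$, where the weight equals $\langle\xi\rangle^{|\bfa|}$.

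The map $(z_q,z_{q'})$ is a $C^1$ submersion near $\overline{T_q}$, so it sends Lebesgue measure on $T_q$ to a measure with bounded density and compact support. Hence $Z_{q'}R_q$ is a Hilbert--Schmidt operator on $L^2$. This settles $t=0$. If $t>0$, the operator is also bounded on some $H^{t'}$ with $t'>t$. Let $P_\Lambda$ be the Fourier cutoff to $[-\Lambda,\Lambda]$. As $\Lambda\to\infty$, the norm of $(1-P_\Lambda)Z_{q'}R_q$ tends to zero on $L^2$ and stays bounded on $H^{t'}$, so it tends to zero on $H^t$. Finally, $P_\Lambda Z_{q'}R_q$ is compact on $H^t$.
\end{proof}

\subsection{The size of the outer functions}
For continuous $g_1,\dots,g_m$ and $\rho_0\le\rho\le\rho_1$, define
$$
\cN(\rho)=\max_q\ \sup\Big\{\Big|\int g_qw\Big|:w\in H^t(\R),\ {\rm supp}\,w\subset I_q(\rho),\ \|w\|_{H^t}\le1\Big\}.
$$

\begin{lemma}\label{stable}
There are a constant $C$ and finitely many linear functionals on $C(\R)^m$, all independent of $n$, with the following property. Suppose that $(g_q)\in\cS_n^m$ is annihilated by these functionals, and that $v\in C(Q)$ equals $\sum_qg_q(z_q)$ on $\Pi$. Let $f\in C_c^\infty(\Pi)$ and $e=\|Sv-f\|_{L^2(\Omega)}$. Then
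$$
\cN(\rho_0)\le C\big(n^{4-t}e+\|\cL f\|_2\big).
$$
If $t=4$, the $g_q$ may be arbitrary continuous functions annihilated by the functionals.
\end{lemma}
\begin{proof}
Fix $q'$. The functions $Z_{q'}R_qw$ with $q\ne q'$ and $\|w\|_{H^t}\le1$ are supported in $I_{q'}(\rho_0)$ by (\ref{tubes}). They form a precompact subset of $H^t$ by Lemma~\ref{bounded}. Choose a finite $1/(4m)$-net in this set, and require that $g_{q'}$ integrate to zero against each of its members. These are the functionals.

Let $\rho_0\le\rho<\rho+\varsigma\le\rho_1$. Fix $q$, take $w$ as in the definition of $\cN(\rho)$, and put $u=R_qw$. By the choice of the functionals,
\begin{equation}\label{cross}
\Big|\int g_qw\Big|\le\Big|\int vu\Big|+\frac14\cN(\rho_0).
\end{equation}
Choose a smooth cutoff $\varphi$ that equals $1$ on the support of $u$, is supported in $T_q\cap z_q^{-1}(I_q(\rho+\varsigma/2))$, and has derivatives of order $p$ bounded by $C_p\varsigma^{-p}$. Below, $A$ and $A'$ are constants depending only on $d$, $r$ and $t$.

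Given $M,\Lambda\ge1$, split $u=u_1+u_2+u_3$ by sharp Fourier cutoffs. The part $u_1$ carries the frequencies with $\max_i\langle\omega_i\rangle>M\min_i\langle\omega_i\rangle$, the part $u_2$ carries the remaining ones with $|\omega|>\Lambda$, and $u_3$ carries the rest. If $t=0$ we omit the first cutoff and take $u_1=0$, $M=1$. If $t=4$ we omit the second cutoff and take $u_2=0$.

\emph{The part $u_1$.} Let $\bfa_0=(a,\dots,a)$ and $0<\eta<\min\{a,r-1-a\}$. By Lemma~\ref{bounded}, $u$ is bounded in each $H^\bfa$ obtained from $\bfa_0$ by adding $\eta$ to one entry and subtracting $\eta$ from another. Hence $\|u_1\|_{H^{\bfa_0}}\le CM^{-\eta}$. Multiplication by $\varphi$ has norm at most $C\varsigma^{-A}$ on $H^{\bfa_0}$. Using Lemma~\ref{bounded} again,
$$
\Big|\int v\varphi u_1\Big|\le\sum_{q'}\Big|\int g_{q'}Z_{q'}(\varphi u_1)\Big|\le C\varsigma^{-A}M^{-\eta}\cN(\rho+\varsigma).
$$
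On the remaining frequencies $\langle\omega\rangle^t\le CM^t\prod_i\langle\omega_i\rangle^a$. Thus $u_2$ and $u_3$ have norm at most $CM^t$ in $H^t(\R^d)$.

\emph{The part $u_2$.} We use the inverse inequality
\begin{equation}\label{inverse}
\|g_{q'}\|_{H^1(I_{q'}(\rho+\varsigma/2))}\le C(n/\varsigma)^{1+t}\cN(\rho+\varsigma).
\end{equation}
To prove it, cut $I_{q'}(\rho+\varsigma)$ at the knots and keep the pieces that meet $I_{q'}(\rho+\varsigma/2)$. They have length at least $c\varsigma/n$, and $g_{q'}$ is a polynomial on each. Let $G$ be the $L^2$ norm of $g_{q'}$ on their union. Let $\tilde w$ equal $\overline{g_{q'}}$ times a rescaled fixed nonnegative bump on each piece. Equivalence of norms on polynomials, and interpolation between integer orders, give $\int g_{q'}\tilde w\ge cG^2$ and $\|\tilde w\|_{H^t}\le C(n/\varsigma)^tG$. Hence $G\le C(n/\varsigma)^t\cN(\rho+\varsigma)$, and Markov's inequality yields (\ref{inverse}). Consequently
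$$
\Big|\int v\varphi u_2\Big|\le\|\varphi v\|_{H^1}\|u_2\|_{H^{-1}}\le C\varsigma^{-A}M^t(n/\Lambda)^{1+t}\cN(\rho+\varsigma).
$$

\emph{The part $u_3$.} By Lemma~\ref{denoise}, $v=\cL(Sv-f)+\cL f$ in $\Omega$. Therefore
$$
\Big|\int v\varphi u_3\Big|\le C\varsigma^{-A}M^t\Lambda^{4-t}e+C\|\cL f\|_2 .
$$

Choose first $M$ and then $\Lambda/n$ to be large constant multiples of large powers of $1/\varsigma$. Then (\ref{cross}) and the three estimates give
$$
\cN(\rho)\le\frac12\cN(\rho+\varsigma)+C\varsigma^{-A'}\big(n^{4-t}e+\|\cL f\|_2\big).
$$
We finish with the iteration of Giaquinta and Giusti \cite{GG82}. Take $\kappa\in(0,1)$ with $\kappa^{A'}>1/2$. Apply the inequality repeatedly, starting at $\rho_0$, with the steps $\varsigma_j=(1-\kappa)\kappa^j(\rho_1-\rho_0)$. Since $\cN(\rho_1)<\infty$ and $\sum_j2^{-j}\varsigma_j^{-A'}<\infty$, the lemma follows.
\end{proof}

\subsection{Targets that are hard to approximate}
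Fix a cube $\Pi_0\subset\Pi$ about $\bfx^0$ with $z_q(\overline{\Pi_0})\subset I_q(\rho_0)$ for all $q$, and a nonzero real function $U\in C_c^\infty(0,1)$. Divide the $i$-th side of $\Pi_0$ into $K$ equal intervals. Let $u_{i,k}$ be the affine copy of $U'$ on the $k$-th interval, normalized in $L^2$. The products $u_{1,k_1}\otimes\dots\otimes u_{d,k_d}$ have disjoint supports and form an orthonormal basis of a space $X_K$ of dimension $K^d$. For $f\in X_K$ with $\|f\|_2=1$,
\begin{equation}\label{bumps}
\|f\|_{H^\sigma}\le CK^\sigma,\qquad\|\cL f\|_2\le CK^4,\qquad\int\bar f\,\cL f\ge\tau\|\Delta f\|_2^2\ge cK^4 .
\end{equation}

\begin{lemma}\label{invisible}
For large $K$ there is a subspace $Y_K\subset X_K$ of dimension at least $K^d/4$ such that $\|Z_qf\|_{H^t}\le CK^{-D}\|f\|_2$ for all $f\in Y_K$ and all $q$.
\end{lemma}
\begin{proof}
For $\xi\in\Z$, put $A_{q,i}(\xi)=\langle\xi\rangle^{2a}\sum_{k=1}^K|\int u_{i,k}e^{-\ii\xi\phi_{q,i}}|^2$. We claim that
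\begin{equation}\label{energy}
\sum_{|\xi|\ge K^{3/2}}A_{q,i}(\xi)\le C_1K .
\end{equation}
For $a=0$ this follows from Parseval's identity after a change of variables.

Let $a>0$. Write $\Psi=\phi_{q,i}^{-1}$, and let $V$ be the compactly supported primitive of $u_{i,k}$. Then
$$
\int u_{i,k}e^{-\ii\xi\phi_{q,i}}\,dx=\ii\xi\int V(\Psi(y))e^{-\ii\xi y}\,dy .
$$
Choose $0<\eta\le1/3$ with $r(1-\eta)-1>a$. For $X\ge K^{3/2}$, put $R=X^{1-\eta}\ge K$. Mollifying $\Psi$ at scale $1/R$, with a kernel that has enough vanishing moments, gives $\Psi_R$ with $|\Psi-\Psi_R|\le CR^{-r}$ and $|\Psi_R^{(p)}|\le C_pR^{p-1}$ for $p\ge1$. The function $V\circ\Psi-V\circ\Psi_R$ is bounded by $CK^{1/2}R^{-r}$ and is supported on a set of measure at most $C/K$. Also $|(V\circ\Psi_R)^{(p)}|\le C_pR^p$. Hence
$$
\sum_{X\le|\xi|<2X}\Big|\int u_{i,k}e^{-\ii\xi\phi_{q,i}}\Big|^2\le C_pX^2\big(R^{-2r}+(R/X)^{2p}\big).
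$$
Take $p$ large, multiply by $X^{2a}$, and sum over $X=2^jK^{3/2}$ and over $k$. This proves (\ref{energy}).

Now $\|Z_qf\|_{H^t}^2$ is comparable to $\sum_{\xi\in\Z}|\ell_{q,\xi}(f)|^2$, where $\ell_{q,\xi}(f)=\langle\xi\rangle^t\int fe^{-\ii\xi z_q}$. Since $z_q$ is additive, the squared norm of $\ell_{q,\xi}$ on $X_K$ is $\prod_iA_{q,i}(\xi)$. Call $(q,\xi)$ exceptional if $|\xi|<K^{3/2}$, or if $A_{q,i}(\xi)>4mdC_1K^{1-d}$ for some $i$. By (\ref{energy}), at most $K^d/2$ pairs are exceptional when $K$ is large.

The common kernel of the exceptional functionals thus has dimension at least $K^d/2$. On it, the map $f\mapsto(\ell_{q,\xi}(f))_{q,\xi}$ has squared Hilbert--Schmidt norm at most $C(K^{1-d})^{d-1}K$. Here we bounded $d-1$ factors pointwise and summed the last one by (\ref{energy}). At most $K^d/4$ of the squared singular values can exceed $4CK^{1-(d-1)^2-d}=4CK^{-2D}$. Let $Y_K$ be spanned by the remaining singular vectors.
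\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $K$ be so large that $\dim Y_K$ exceeds the number of functionals in Lemma~\ref{stable}. Consider any linear map $f\mapsto(g_q)$ from $Y_K$ to $\cS_n^m$, or to $C(\R)^m$ if $t=4$. Some $f\in Y_K$ with $\|f\|_2=1$ has its image annihilated by the functionals. Let $v$ be the corresponding superposition and $e=\|Sv-f\|_{L^2(\Omega)}$. By (\ref{bumps}) and Lemmas~\ref{denoise}, \ref{stable} and \ref{invisible},
$$
cK^4\le\int\bar f\cL f=\int(f-Sv)\cL\bar f+\sum_q\int g_q\,\overline{Z_qf}
\le CK^4e+CK^{-D}\big(n^{4-t}e+K^4\big).
$$
Since $D\ge1$, there is $K_0$, independent of $n$, such that
\begin{equation}\label{master}
e\ge\frac{c}{1+n^{4-t}K^{-4-D}}\qquad\hbox{for all }K\ge K_0 .
\end{equation}

(i) Take $a=4/d$, so that $t=4$, and $K=K_0$. If the denoised superpositions were dense, we could approximate a basis of $Y_{K_0}$ and extend linearly. This would make $e$ arbitrarily small on the whole unit sphere, contradicting (\ref{master}). The last claim of (i) holds because polynomials are dense in $L^2(\Omega)$.

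(ii) Choose the linear map so that $Sv$ is the best approximation of $f$ from $W_n$ in $L^2(\Omega)$. By (\ref{bumps}) and (\ref{master}),
$$
E_n(H^\sigma)\ge\frac{cK^{-\sigma}}{1+n^{4-t}K^{-4-D}},\qquad K\ge K_0 .
$$
The choice $K=K_0$ gives $cn^{-(4-t)}$. The choice $K=K_0\lceil n^{(4-t)/(4+D)}\rceil$ gives $cn^{-\sigma(4-t)/(4+D)}$. Finally, if $K^d>dn+\mu$, some nonzero $f\in X_K$ is orthogonal to $W_n$, which gives $cn^{-\sigma/d}$. For $r=1$ we have $4-t=\beta$. For $r>1$, take $a$ close to $r-1$, so that $4-t$ is close to $\beta$.
\end{proof}

\section{The Lower Bounds are Sharp}\label{sec5}

\begin{theorem}\label{sharp}
Let $\chi$ be tapered, $1\le r<1+4/d$, $\sigma>0$ and $\epsilon>0$. There is a nondegenerate inner system of class $C^r$, with $m=m(d,r,\sigma,\epsilon)$ terms, such that
$$
E_n(H^\sigma)\le Cn^{-\gamma+\epsilon}\qquad\hbox{for all }n\ge1 .
$$
\end{theorem}

The construction in Section~\ref{sec3} spends one oscillation on each Fourier mode of the target. To reach $\gamma$ we must produce $K^d$ modes from about $K^{d-1}$ oscillations, and make their sum as small as possible. We do this first at a single scale, on the torus $\T^d=(\R/2\pi\Z)^d$.

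\begin{lemma}\label{torus}
Let $N$ be large, let $K\ge1$ be an integer with $K^d\le N^{1-\delta}$, and let $0<b\le N^{-\delta}$. There are real trigonometric polynomials $\eta_1,\dots,\eta_d$ of degree at most $2N$, with $\|\eta_i\|_\infty\le Cb/N$, such that the maps $\theta_i=({\rm id}+\eta_i)^{-1}$ have the following property. For each trigonometric polynomial $G$ with spectrum in $[-K,K]^d$, there is a trigonometric polynomial $g$ with spectrum in $[N/4,2N]$ such that $\|g\|_2\le Cb^{-d}K^D\|G\|_2$ and
$$
\Big\|g\Big(\sum_i\theta_i(y_i)\Big)-G\Big\|_{H^{-4}(\T^d)}\le CN^{-4+4\delta}\big(K^{4(d-1)}+b^{-d}K^D\big)\|G\|_2 .
$$
The constants, and the lower bound on $N$, depend only on $d$ and $\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: the frequencies.} Put $Y=8(h+1)K$ and $L=\lfloor N/Y^{d-1}\rfloor$, so that $L\ge cN^\delta K$. Let $\bfj$ range over the $J=(4K+1)^{d-1}$ integer vectors with $j_1=0$ and all $|j_i|\le2K$. Note that $LJ$ is comparable to $N$. Set
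$$
\Xi_\bfj=L\Big(Y^{d-1}+\sum_{s=2}^dj_sY^{s-2}\Big),\qquad\omega_{i,\bfj}=\Xi_\bfj-j_i .
$$
For fixed $i$, a signed sum of at most $2h+2$ of the $\omega_{i,\bfj}$ has the form
$$
L\Big(p_0Y^{d-1}+\sum_{s=2}^dp_sY^{s-2}\Big)-p_i,\qquad p_1=0,\quad|p_s|\le Y/2 .
$$
If the bracket vanishes, then so do all the $p_s$, and the sum is zero. Otherwise the sum has modulus at least $L/2$. In particular, the $\omega_{i,\bfj}$ are distinct, and the set $\Gamma_i$ of signed sums of at most $h+1$ of them is $L/2$-separated. It follows that
\begin{equation}\label{disjoint}
\hbox{the sets $k+\Gamma_i$, $|k|\le K$, are disjoint, and }(k+\Gamma_i)\cap[-L/4,L/4]=\{k\}.
\end{equation}

By the Rudin--Shapiro theorem \cite{R59}, there are signs $\varepsilon_j=\pm1$ with $|\sum_{|j|\le2K}\varepsilon_je^{\ii jx}|\le5\sqrt{4K+1}$ for all $x$. Define
$$
\eta_i(x)=\frac b{N\sqrt J}\sum_\bfj\varepsilon_{j_2}\cdots\varepsilon_{j_d}\cos(\omega_{i,\bfj}x).
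$$
Since $\omega_{i,\bfj}$ is affine in $\bfj$, the corresponding exponential sum factors into $d-1$ Rudin--Shapiro sums. Hence $\|\eta_i\|_\infty\le Cb/N$, and $|\eta_i'|\le1/2$ by Bernstein's inequality.

For $\bfk\in\Z^d\cap[-K,K]^d$, put $\bfj=\bfk-(k_1,\dots,k_1)$ and $\xi_\bfk=k_1+\Xi_\bfj$. These integers are distinct and lie in $[N/4,2N]$. Moreover, $\xi_\bfk=k_i+\omega_{i,\bfj}$ for every $i$.

\emph{Step 2: one variable.} Let $\xi=\xi_\bfk$ and $|k|\le M_0:=N^{1-\delta}$. Substituting $y=x+\eta_i(x)$, expanding the exponential and integrating by parts, we get
\begin{equation}\label{coef}
\frac1{2\pi}\int_\T e^{\ii\xi\theta_i(y)-\ii ky}dy=\frac1{2\pi}\int_\T e^{\ii(\xi-k)x-\ii k\eta_i}(1+\eta_i')\,dx
=-\ii\xi\sum_{p\ge1}\frac{(-\ii k)^{p-1}}{p!}\,\widehat{\eta_i^p}(k-\xi).
\end{equation}
For $M\le M_0$, the $p$-th term has $\ell^2$ norm over $|k|\le M$ at most $Cb(CM/N)^{p-1}/p!$. Let $c_{i,\bfk}(k)$ be the sum of the terms with $p\le h$. The omitted terms have $\ell^2$ norm $O(N^{-6})$, and $c_{i,\bfk}$ is supported in $k_i+\Gamma_i$.

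The nonzero values of the term $p=1$ have modulus comparable to $bJ^{-1/2}$, and one of them occurs at $k=k_i$. The other terms contribute $O(bK/N)$ there, and $KJ^{1/2}/N\le CN^{-\delta}$. For $L/4\le M\le M_0$, the term $p=1$ has at most $CM/L$ nonzero values in $[-M,M]$, and $(M/N)^2\le CM/(LJ)$. Therefore
\begin{equation}\label{rows}
|c_{i,\bfk}(k_i)|\ge\frac{cb}{\sqrt J},\qquad\sum_{|k|\le M}|c_{i,\bfk}(k)|^2\le\frac{Cb^2}J\cdot\frac ML\quad(L/4\le M\le M_0).
\end{equation}

\emph{Step 3: the outer function.} Put $\gamma_\bfk=\prod_ic_{i,\bfk}(k_i)$ and
$$
g(x)=\sum_\bfk\frac{\widehat G(\bfk)}{\gamma_\bfk}e^{\ii\xi_\bfk x},\qquad
\tilde v(\bfy)=\sum_\bfk\frac{\widehat G(\bfk)}{\gamma_\bfk}\prod_{i=1}^d\sum_{|k|\le M_0}c_{i,\bfk}(k)e^{\ii ky_i}.
$$
Since $J^{d/2}\le CK^D$, the bound on $\|g\|_2$ follows from (\ref{rows}). Let $v=g(\sum_i\theta_i(y_i))$, so that $\|v\|_2\le C\|g\|_2$. The part of $v$ with spectrum in $[-M_0,M_0]^d$ differs from $\tilde v$ in $L^2$ by at most $CN^{-6}\|\widehat g\|_{\ell^1}\le CN^{-5}\|g\|_2$. Hence
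$$
\|v-\tilde v\|_{H^{-4}}\le CM_0^{-4}\|g\|_2 .
$$
By (\ref{disjoint}), the summands of $\tilde v$ have disjoint spectra, and the part of $\tilde v$ with spectrum in $[-L/4,L/4]^d$ is exactly $G$. By (\ref{rows}), for $M\ge L/4$ the part with spectrum in $[-M,M]^d$ has $L^2$ norm at most $C(M/L)^{d/2}\|G\|_2$. Summing $M^{-4}(M/L)^{d/2}$ over dyadic $M$ between $L/4$ and $N$ gives
$$
\|\tilde v-G\|_{H^{-4}}\le C\log N\,\big(L^{-4}+N^{-4}J^{d/2}\big)\|G\|_2 .
$$
As $L\ge cN/K^{d-1}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Put $\kappa=\min\{1/d,\beta/(4+D)\}$, so that $\gamma=\min\{\sigma\kappa,\beta\}$. Take $\delta<\kappa/3$, and let $s_0$ be the largest integer with $(s_0+2)\delta\le\kappa$. Let $T$ be a large integer, specified below, and put $N_l=N_0^{(1+\delta)^l}$.

\emph{Step 1: the inner system.} We use $m=s_0T$ terms, indexed by pairs $(s,j)$ with $1\le s\le s_0$ and $j\in\Z/T\Z$. Start with increasing affine inner functions with values in $(0,1)$, chosen so that the gradients are pairwise independent and the intervals $z_q(Q)$ are disjoint.

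At stage $l=T,T+1,\dots$ we modify the terms $(s,l\bmod T)$ only. For each $s$, apply Lemma~\ref{torus} with
$$
N=N_l,\qquad K=K_s=\lfloor N^{(s+1)\delta}\rfloor,\qquad b=N^{1-r-\delta},
$$
and replace the current inner functions $\psi_1,\dots,\psi_d$ of that term by $\theta_i\circ\psi_i$. If $\psi_i$ is $N_{l-T}$-regular, Bernstein's inequality and the chain rule give
$$
|(\theta_i\circ\psi_i-\psi_i)^{(p)}|\le CbN^{p-1},\qquad0\le p\le h+1 .
$$
For large $N_0$ it follows by induction that $\theta_i\circ\psi_i$ is $N_l$-regular, and the change has $C^r$ norm $O(N_l^{-\delta})$. The limit is a nondegenerate $C^r$ system whose ranges $z_q(Q)$ are still disjoint.

The change of variables $\Psi=(\psi_1,\dots,\psi_d)$ maps $Q$ into $\T^d$. For functions cut off by $\zeta_d$, passing between $\bfx$ and $\bfy=\Psi(\bfx)$ changes the $H^h$ and $H^{-4}$ norms by a factor of at most $CN_{l-T}^{A}$, where $A=A(d,h)$. Choose $T$ with $(1+\delta)^T\ge\max\{A/\delta,6\}$. Then this factor is at most $CN^\delta$, and all later stages move the term by $O(N^{-6})$.

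\emph{Step 2: splitting the target.} Given a large $n$, choose $l$ with $N_l^{1+2\delta}\le n<N_{l+1}^{1+2\delta}$, and put $N=N_l$. Let $\|f\|_{H^\sigma(\Omega)}\le1$. Split $\cL f=F_1+\dots+F_{s_0}+F_\infty$ by sharp Fourier cutoffs at $|\omega|=N^{s\delta}$, $s=1,\dots,s_0$. Then
$$
\|F_s\|_2\le CN^{O(\delta)}K_s^{4-\sigma},\qquad\|F_\infty\|_{H^{-4}}\le CN^{-\sigma\kappa+O(\delta)} .
$$
Here and below, the constants in $O(\delta)$ depend only on $d$ and $\sigma$.

Fix $s$ and consider the term $q=(s,l\bmod T)$. Let $\Psi$ be its change of variables before stage $l$, and let $\tilde z$ be its inner sum after that stage. Let $G$ be the part of $(\zeta_dF_s)\circ\Psi^{-1}$ with spectrum in $[-K_s,K_s]^d$. The omitted part has $L^2$ norm at most $CK_s^{-h}N^\delta N^{s\delta h}\|F_s\|_2\le CN^{-5}\|F_s\|_2$. Lemma~\ref{torus} gives $g_s$ such that $\|g_s(\tilde z)-\zeta_dF_s\|_*$ and $N^{-4}\|g_s\|_2$ are both bounded by
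\begin{equation}\label{block}
CN^{O(\delta)}\big(K_s^{4d-\sigma}N^{-4}+K_s^{4+D-\sigma}N^{-\beta}\big).
\end{equation}

\emph{Step 3: passing to splines.} Let $g_{s,n}=\sum_\xi\widehat g_s(\xi)e_{\xi,n}\in\cS_n$ and $w=\zeta_d\cdot(g_{s,n}-g_s)(\tilde z)$. Parseval's identity, applied for each $p$ in (\ref{euler}), gives $\|w\|_2\le C\|g_s\|_2$. All frequencies of $g_{s,n}-g_s$ have modulus at least $n\ge N^{1+\delta}$. By Lemma~\ref{osc}, the part of $w$ with $|\omega_1|\le N$ has $L^2$ norm at most $CN^{-5}\|\widehat g_s\|_{\ell^1}$. Hence $\|w\|_{H^{-4}}\le CN^{-4}\|g_s\|_2$. The Lipschitz constant of $g_{s,n}$ is at most $Cn\|\widehat g_s\|_{\ell^1}\le CN^2\|g_s\|_2$, so replacing $\tilde z$ by $z_q$ costs another $CN^{-4}\|g_s\|_2$. Thus $\|g_{s,n}(z_q)-\zeta_dF_s\|_*$ is bounded by (\ref{block}) as well.

The ranges are disjoint and $n$ is large. So there is one $g\in\cS_n$ that equals $g_{s,n}$ on the range of the term $(s,l\bmod T)$, for each $s$, and vanishes on all other ranges. Each of the two powers of $K_s$ in (\ref{block}) is largest at an endpoint of $[1,N^\kappa]$. At $K_s=1$ both summands are at most $N^{-\beta}$, and at $K_s=N^\kappa$ both are at most $N^{-\sigma\kappa}$. Since $\zeta_d\cL f=\cL f$, we obtain
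$$
\Big\|\sum_qg(z_q)-\cL f\Big\|_*\le CN^{-\gamma+O(\delta)}.
$$
Apply Lemma~\ref{denoise}, use $n\le N^{1+4\delta}$, and take $\delta$ small.
\end{proof}

\begin{corollary}
Let $\chi$ be tapered, $1\le r<1+4/d$ and $\sigma>0$. The supremum of the numbers $p$ for which some nondegenerate $C^r$ system has $E_n(H^\sigma)=O(n^{-p})$ is $\gamma$. For $r=1$ and $\sigma\le4d$, it equals $\sigma/d$ if and only if $d\le8$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{lower} and \ref{sharp}. The inequality $4+D\le4d$ is equivalent to $d\le8$.
\end{proof}

\section{Pivotal Data Locations and the KL Test}\label{sec6}
A main point of \cite{LS21} is that $O(dn)$ values of the target, at locations independent of the target, should suffice. The rates above can be achieved in this way.

\begin{corollary}
In Theorem~\ref{one}, and in Theorem~\ref{sharp} when $\sigma>d/2$, the stated error is achieved by a linear map into $W_n$ that uses the values of $f$ at no more than $n$ fixed points.
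\end{corollary}
\begin{proof}
Take a uniform grid of $\lfloor n^{1/d}\rfloor^d$ points in $\Omega$. Let $f^*$ be the interpolant of $f$ on this grid with least $H^\sigma(\Omega)$ norm. It depends linearly on the data, and $\|f^*\|_{H^\sigma}\le\|f\|_{H^\sigma}$. Since $f-f^*$ vanishes on the grid, the Bramble--Hilbert lemma gives $\|f-f^*\|_2\le Cn^{-\sigma/d}\|f\|_{H^\sigma}$. Now project $f^*$ onto $W_n$. Note that $\sigma\ge4d$ in Theorem~\ref{one}, and $\sigma/d\ge\gamma$ in Theorem~\ref{sharp}.
\end{proof}

Lai and Shen propose to regard $f$ as KL when its LKB errors decay like $1/n$ or faster. For typical inner functions that do satisfy the KST, fast decay along a sequence of $n$ does not certify this.

\begin{corollary}
Let $\chi$ be tapered and let the $\lambda_i$ be as in Theorem~\ref{KST}. For all $(\phi_0,\dots,\phi_{2d})$ in a residual subset of $\Phi^{2d+1}$, the inner sums $z_q=\sum_i\lambda_i\phi_q(x_i)$ have the following properties. The KST holds for them. No nonconstant $f\in C^1(Q)$ has a Lipschitz outer function. Nevertheless, for every $f\in C^\infty(Q)$ and $\epsilon>0$, we have $E_n(f)\le n^{-4+\epsilon}$ for infinitely many $n$.
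\end{corollary}
\begin{proof}
The first property is Theorem~\ref{KST}.

The length of the graph is lower semicontinuous on $\Phi$ and is at most $2$. It equals $2$ exactly when $\phi'=0$ almost everywhere, and such functions are dense. They therefore form a residual set (cf.\ Zamfirescu \cite{Z81}). If all $\phi_q$ are of this kind and the outer function is Lipschitz, the partial derivatives of $f$ vanish almost everywhere. This gives the second property.

For the third, fix $\epsilon$ and take $\sigma$ from Theorem~\ref{one}. Consider the tuples for which $E_n(H^\sigma)<n^{-4+2\epsilon}$ for some $n\ge n_*$. This set is open, because the unit ball of $H^\sigma(\Omega)$ is compact in $L^2(\Omega)$ and each LKB-spline depends continuously on the tuple.

To see that it is dense, start from a smooth tuple with positive derivatives. Apply the construction of Section~\ref{sec3}, with $r=1$, to its first member. By Lemma~\ref{osc} and (\ref{euler}), the other $2d$ terms add only $O(N_{j-1}^{-4})$ to the left side of (\ref{modes}), so the conclusion of Theorem~\ref{one} persists. The endpoint values $0$ and $1$ can be restored by a small monotone change outside the support of $\zeta$, which does not affect the LKB-splines. Now intersect over all $n_*$ and all rational $\epsilon>0$.
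\end{proof}

We close with two remarks on the scope of the results.

\begin{remark}\label{discrete}
In \cite{LS21} the denoiser uses $N$ data sites, a penalty parameter $\lambda$, and a spline space on a triangulation $\triangle$. Suppose that the sites are equidistributed with density proportional to $\chi$, that $\lambda/N=\tau/\int\chi$, and that the spline spaces become dense in $H^2(Q)$. Let $N\to\infty$ and then $|\triangle|\to0$. The normal equations converge to the Galerkin equations for (\ref{PLS}), so by C\'ea's lemma each discrete LKB-spline converges to $LKB_{n,j}$. For each $n$, our upper bounds therefore also hold for sufficiently fine discretizations. We keep $\lambda/N$ fixed, and we do not treat the regime in which it tends to zero.
\end{remark}

\begin{remark}
Our constants depend on $d$. We determine exponents, and we do not claim the quadratic dependence on $d$ asked for in \cite[Definition 1]{LS21}. At $r=1+4/d$, Theorem~\ref{lower} excludes every algebraic rate on Sobolev balls for nondegenerate systems, but we have not decided whether density is possible there. We also do not know whether the order $\gamma$ can be approached, for all $\sigma$ and all $n$, with a number of inner sums independent of $\epsilon$.
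\end{remark}

\end{document}
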